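# A Short Proof of the Regret Bound in Matching Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A maximum-weight matching can be learned from noisy edge weights much faster when the weight matrix has rank one. Sentenac, Yi, Calauzènes, Perchet and Vojnović proved that, on $2N$ vertices, their Adaptive-Matching algorithm has regret $O(N\log(N)\log(T)/\Delta_{\min})$. We give a short, self-contained proof of this theorem, based on a single number attached to each cluster of the algorithm. The proof also removes the factor $\log N$.

## 1 Introduction

Matchings describe how a population is divided into pairs, such as players into games or workers into teams. In the sequential version of the problem, a learner picks a perfect matching of $2N$ items in each of $T$ rounds and sees a noisy reward for every chosen pair. Under the rank-1 model, the pair $\{i,j\}$ has mean reward $u_iu_j$ for an unknown vector $u$, so the learner's task is to sort the items.

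Sentenac et al. (2021) solve this problem with Adaptive-Matching, which keeps an ordered list of clusters of items and cuts a cluster when the data allow it. Their main regret result (Theorem 4.4) is

$$\mathbb E[R(T)]\le c_{\mathfrak u}\frac{N\log N}{\Delta_{\min}}\log T+c_{\mathfrak p},$$

where $\Delta_{\min}$ is the gap between the two best matchings. Much of its proof deals with odd clusters, which force matches between different clusters. We show that these matches need no separate regret analysis.

### 1.1 Related work

General semi-bandit algorithms such as ESCB (Combes et al., 2015) have regret bounds quadratic in $N$ for this problem, up to logarithms. After Sentenac et al., the closest work is that of Rodet and Gaudel (2022). They state the rate $O(N\log(T)/\Delta_{\min})+O(\log\log T)$, and a refinement of it, for different, unimodal algorithms with Bernoulli rewards. Their argument invokes a regret theorem for KL-CombUCB and two lemmas on the leader whose proofs are deferred.

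Cutting ordered clusters and bounding the regret through the time until a cut appear in BatchRank (Zoghi et al., 2017). Two ideas used below come from the analysis of TopRank (Lattimore et al., 2018): describing actions as lists compatible with an ordered partition, and bounding the regret of a round by the drift of the test statistic. Grouping sizes by powers of two is standard.

### 1.2 Organization of the paper and our contributions

Section 2 sets up the model, and Section 3 states the algorithm and the theorem. The proof is in Appendix A. Appendix B adapts it to tests run on a geometric grid. There are two contributions.

i) We prove the regret theorem for Adaptive-Matching under its original assumptions. The only outside result used is the Azuma–Hoeffding inequality.

ii) The same argument gives $N$ in place of $N\log N$, with an additive term of the original order $N^6$.

The results of Sentenac et al. on pair selection and pure exploration concern other algorithms and are not treated here.

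## 2 Objectives and problem statement

**Noise model.** Let $u\in(0,1)^{2N}$. Playing $\{i,j\}$ in round $t$ yields $u_iu_j+\varepsilon_{i,j,t}$. The noises are independent and satisfy $\mathbb E e^{\lambda\varepsilon}\le e^{\lambda^2/8}$ for all real $\lambda$, as is the case for rewards in $[0,1]$. We write $L=\log T$. For sub-Gaussian noise with variance proxy $\sigma^2$, take $L=4\sigma^2\log T$ in both the algorithm and the bounds.

**Optimal matching.** For the analysis, label the items so that $u_1\ge\dots\ge u_{2N}$. If $w\ge x\ge y\ge z$, then $wx+yz\ge wy+xz\ge wz+xy$. Hence $m^*=\{\{2a-1,2a\}:a\in[N]\}$ is optimal. We write $i^*$ for the partner of $i$ in $m^*$. As in the original theorem, $m^*$ is assumed to be the unique optimum. We take $N\ge2$, since otherwise there is no regret.

**Regret minimization.** Let $\operatorname{reg}(m)\le N$ be the mean reward of $m^*$ minus that of $m$. If $m_t$ is played in round $t$, then $R(T)=\sum_{t\le T}\operatorname{reg}(m_t)$. Put $\Delta=\Delta_{\min}=\min_{m\ne m^*}\operatorname{reg}(m)$. Exchanging the items $2a$ and $2a+1$ in $m^*$ shows that

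$$\Delta\le(u_{2a-1}-u_{2a+2})(u_{2a}-u_{2a+1}),\qquad 1\le a<N. \tag{1}$$

**Universal vs. parameter dependent constants.** The symbol $c_{\mathfrak u}$ stands for an absolute constant, whose value may vary between lines. The symbol $c_{\mathfrak p}$ stands for a quantity independent of $T$.

## 3 Matching selection problem

### 3.1 Adaptive-Matching algorithm

The algorithm of Sentenac et al. maintains an ordered partition of $[2N]$ into clusters. It has three components.

**Sampling.** A matching is *compatible* with the partition if it is obtained by listing the clusters in order, each in some internal order, and pairing positions $2a-1$ and $2a$ for every $a$. The algorithm plays compatible matchings, on a schedule that depends only on the past and present partitions.

The rounds of each cluster $S$ are divided into consecutive *cycles* of length at most $P$. A cut, in $S$ or elsewhere, may interrupt the cycle in progress. Every completed cycle of $S$ is *balanced*, meaning that:

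- all pairs inside $S$ are played equally often;
- each item outside $S$ meets all items of $S$ equally often.

We use nothing else about the schedule. For example, running through all compatible matchings in turn has these properties by symmetry. The Sample-Matching procedure of Sentenac et al. (Appendix F.3) is designed to have them with $P=(2N)^4$.

**Recording.** When $S$ completes a cycle, each of its items permanently records the rewards it obtained in that cycle against items of $S$ or of earlier clusters. Interrupted cycles are not recorded.

**Testing.** For $i\in S$, let $X_i$ be the sum of the rewards recorded by $i$ against items that now lie in $S$ or in an earlier cluster. By balance, the number $k$ of terms is the same for all $i\in S$. We call it the *count* of $S$. A test sorts $S$ by decreasing $X_i$ and cuts wherever consecutive values differ by more than $2\sqrt{kL}$. Equivalently, it cuts where the confidence intervals $X_i/k\pm\sqrt{L/k}$ are disjoint.

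> **Algorithm Sketch: Adaptive-Matching**
>
> Start with the single cluster $[2N]$. In each round:
> 1. Play the next compatible matching of the schedule.
> 2. Record the cycles just completed.
> 3. Test the clusters that are due for a test.

We cover two rules for step 3. Under the *eager* rule, every cluster is tested in every round. Under the *lazy* rule, a cluster is tested only when a cycle makes its count reach or pass one of the values $k_n=\lceil4^{n+1}L\rceil$, $n\ge1$. The lazy rule is the one in the appendix of Sentenac et al. It is written there as $k=k_n$. We read this as "reaches or passes", because counts advance by whole cycles and can skip these values.

### 3.2 Regret minimization

**Theorem 3.1.** *Under either testing rule, and for every $T\ge1$, Adaptive-Matching satisfies*

$$\mathbb E[R(T)]\le c_{\mathfrak u}\frac{N}{\Delta_{\min}}\log T+66N^2P+8N^3 .$$

Since $N\ge2$, this contains Theorem 4.4 of Sentenac et al.

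The idea is to attach a *signal* $\gamma_S$ to each unresolved cluster $S$. The cluster costs $O(|S|^2\gamma_S)$ per round, it is cut after $O(L/\gamma_S^2)$ recorded rounds, and $\gamma_S$ is at least of order $|S|\Delta$. Its total cost is therefore $O(|S|L/\Delta)$. Nested clusters of comparable size share their samples, so they pay this cost only once. Summing over the dyadic sizes gives $O(N\log(N)L/\Delta)$. The logarithm disappears because large clusters far from the bottom of the ranking have stronger signals.

### 3.3 Comparison with the original analysis

The original proof computes the average regret of a tournament, reduces chains of linked clusters to simpler chains with virtual items, and distributes the regret over all couples of optimal pairs. It then bounds each share by a case analysis (Lemmas E.1, F.2, F.3 and F.5–F.7 there).

Here we round every parameter down to the minimum of its cluster. All compatible matchings then have the same reward, so the regret is at most the rounding loss of $m^*$. This holds for each matching separately and for clusters of any parity.

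We keep, and prove again, three observations of Sentenac et al.: balanced samples preserve the order of the items, a cluster with a strong signal is soon cut, and (1) forces the parameters to grow at least linearly along the ranking.

## A Adaptive-Matching algorithm

We assume $T\ge2$, since $R(1)\le N$.

### A.1 Cluster properties

**The good event.** The algorithm does not use a reward before it is recorded, and a reward recorded by both of its items is recorded by them simultaneously. We may therefore reveal each noise variable at the time it is recorded. Which variable is revealed next depends only on those already revealed.

Fix $i,q\in[2N]$. The noises of the successive rewards recorded by $i$ against items of $[q]$, padded with zeros, form a conditionally sub-Gaussian martingale difference sequence. By the Azuma–Hoeffding inequality, the sum of its first $k$ terms exceeds $\sqrt{kL}$ in absolute value with probability at most $2/T^2$. Let $\mathcal A$ be the event that this happens for no $i$, $q$ and $k\le T$. Its complement has probability at most $8N^2/T$, so it contributes at most $8N^3$ to the expected regret. From now on we work on $\mathcal A$.

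**All cuts are correct.** Suppose that so far the clusters have been intervals of $[2N]$, in increasing order. Let $S=\{p,\dots,q\}$ be a cluster and $s=|S|$. We keep this notation throughout.

The records of the items of $S$ come from balanced cycles of clusters containing $S$. So there are numbers $c$ and $c_j$ such that every $i\in S$ has $c$ records against each other item of $S$, and $c_j$ records against each $j<p$. In particular, $k=(s-1)c+\sum_{j<p}c_j$.

Let $F_i$ be $X_i$ with the noise removed. Then $|X_i-F_i|\le\sqrt{kL}$, and for $i,i'\in S$,

$$F_i-F_{i'}=(u_i-u_{i'})\Big(c\sum_{j\in S\setminus\{i,i'\}}u_j+\sum_{j<p}c_ju_j\Big). \tag{2}$$

If a cut places $i$ before $i'$, then $F_i>F_{i'}$, so $u_i>u_{i'}$ and $i<i'$. By induction, the clusters are always intervals in increasing order.

**The signal.** A cluster is *active* if it contains $\{2a,2a+1\}$ for some $a$. Any other cluster is a singleton or a pair of $m^*$. For an active cluster, let $J_S$ consist of the items $p<j<q$, together with $p-1$ if $p$ is even. Define its *signal* and its *height* by

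$$\gamma_S=\frac{u_p-u_q}{s^2}\sum_{j\in J_S}u_j,\qquad h_S=2N-p+1 .$$

Note that $\gamma_S\le1$ and $h_S\ge s$.

### A.2 Proof of the upper bound

We prove Theorem 3.1 for the eager rule. The following three lemmas hold under either rule and are proved afterwards.

**Lemma A.1 (cost of a round).** *Every compatible matching $m$ satisfies $\operatorname{reg}(m)\le2\sum_{S\text{ active}}|S|^2\gamma_S$.*

**Lemma A.2 (size of the signal).** *Every active cluster satisfies $\gamma_S\ge\Delta/s^2$. If $s\ge8$, then also $\gamma_S\ge h_S\Delta/700$.*

**Lemma A.3 (time to a cut).** *Let $S$ be active, with count $k$.*

*(a) A completed cycle of length $d$ of a cluster $S'\supseteq S$ with $|S'|<2s$ contributes at least $d/4$ to $k$.*

*(b) We have $F_p-F_q\ge sk\gamma_S$. If a test leaves $S$ whole, then $k\gamma_S^2\le4L$.*

The partition stays constant on each of at most $2N$ intervals of time, called *epochs*. A round is *regular* if it is not among the first $P$ rounds of its epoch. The other rounds cost at most $2N^2P$ in total. In a regular round we charge $2|S|^2\gamma_S$ to each active cluster $S$. By Lemma A.1, this covers the regret.

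For $K=2,4,8,\dots$, consider the active clusters of the run whose size lies in $[K,2K)$. Any two are nested or disjoint, and none can contain two disjoint ones. They therefore form nested sequences, which we call *lineages*, and different lineages of scale $K$ occupy disjoint intervals. Number these lineages $r=1,2,\dots$ from the bottom of the ranking. Every cluster $S$ of lineage $(K,r)$ satisfies

$$rK\le h_S\le2N. \tag{3}$$

Fix a lineage. Consider the $t$-th regular round in which it is present, and let $S$ be its cluster in that round. At least $t$ earlier rounds lie in completed cycles of the lineage. Indeed, in each epoch so far the first $P$ rounds are not counted in $t$, and only the last cycle, of length at most $P$, can be incomplete. Also, $S$ was tested and left whole in the preceding round. Lemma A.3 gives

$$t\le4k\le16L/\gamma_S^2 . \tag{4}$$

The charge in this round is thus at most $8K^2\gamma_S\le32K^2\sqrt{L/t}$. Suppose that the lineage has $\tau\ge1$ regular rounds, and now let $S$ be its cluster in the last of them. Using (4) once more, its total charge is at most

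$$\sum_{t=1}^{\tau}32K^2\sqrt{L/t}\le64K^2\sqrt{L\tau}\le256L\,\frac{K^2}{\gamma_S}.$$

It remains to sum $K^2/\gamma_S$ over the lineages, using Lemma A.2 and (3). For $K\in\{2,4\}$ there are at most $2N/K$ lineages, each contributing at most $4K^4/\Delta$. Together they give at most $576N/\Delta$. For $K\ge8$, lineage $(K,r)$ contributes at most $700K/(r\Delta)$. Since $K$ runs over powers of two,

$$\sum_{r\ge1}\frac1r\sum_{K\le2N/r}K\le\sum_{r\ge1}\frac{4N}{r^2}\le7N .$$

Altogether, with no attempt to optimize the constant,

$$\mathbb E[R(T)]\le256\,(576+4900)\,\frac{NL}{\Delta}+2N^2P+8N^3 .\qquad\square$$

#### A.2.1 Proof of Lemma A.1

Let $S$ be active and $p\le i<q$. We claim that

$$u_{i^*}(u_i-u_q)\le u_j(u_p-u_q)\quad\text{for some }j\in\{i,i^*\}\cap J_S. \tag{5}$$

If $i^*\in J_S$, take $j=i^*$. Otherwise $i^*\in\{p,q\}$. Then $i\ne p$, because $S$ is not a pair of $m^*$. So $i\in J_S$, and $u_{i^*}(u_i-u_q)\le u_p(u_i-u_q)\le u_i(u_p-u_q)$.

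If a cluster is a pair of $m^*$, splitting it into two singletons keeps $m$ compatible. We may thus assume that all inactive clusters are singletons. Let $v_i$ be the smallest parameter in the cluster of $i$. In the list defining $m$, position $i$ holds an item of the cluster of $i$. Hence $m$ has mean reward at least $\sum_av_{2a-1}v_{2a}$, and

$$\operatorname{reg}(m)\le\sum_{a=1}^N(u_{2a-1}u_{2a}-v_{2a-1}v_{2a})\le\sum_{i=1}^{2N}u_{i^*}(u_i-v_i).$$

The last item of each cluster contributes zero. Apply (5) to all other items. Within a cluster $S$, each $j\in J_S$ is used at most twice, so the cluster contributes at most $2s^2\gamma_S$. $\square$

#### A.2.2 Proof of Lemma A.2

Choose $a$ with $\{2a,2a+1\}\subseteq S$. By (1) and (5), $\Delta\le u_{2a-1}(u_{2a}-u_q)\le s^2\gamma_S$.

Inequality (1) also gives $u_{2a-1}-u_{2a+2}\ge\sqrt\Delta$ for every $a<N$. Any five consecutive items contain a block $\{2a-1,\dots,2a+2\}$. So for $i\le j$,

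$$u_i-u_j\ge\lfloor(j-i)/4\rfloor\sqrt\Delta\ge(j-i-3)\sqrt\Delta/4 .$$

In particular, $u_p-u_q\ge(s-4)\sqrt\Delta/4$ and $u_j\ge(2N-j-3)\sqrt\Delta/4$. The indices $p<j<q$ have average at most $(p+2N)/2$, so their parameters have average at least $(h_S-7)\sqrt\Delta/8$. For $h_S\ge s\ge8$ we obtain

$$\gamma_S\ge\frac{(s-4)(s-2)(h_S-7)}{32s^2}\,\Delta\ge\frac12\cdot\frac34\cdot\frac18\cdot\frac{h_S\Delta}{32}\ge\frac{h_S\Delta}{700}.\qquad\square$$

#### A.2.3 Proof of Lemma A.3

(a) Put $s'=|S'|$. If $s'=2$, then $S'=S=\{2a,2a+1\}$, and each of its items meets the preceding cluster in $d/2$ rounds.

Now let $s'\ge3$. In each round at most two items of $S'$ are matched outside it, so at least $\lceil(s'-2)/2\rceil\ge s'/4$ pairs are played inside it. By balance, each such pair is played at least $d/(2(s'-1))\ge d/(4(s-1))$ times in the cycle. The term $(s-1)c$ of $k$ therefore gains at least $d/4$.

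(b) We first check, cycle by cycle, that $\sum_{j<p}c_j\ge c$ when $p$ is even. A cycle of a cluster $S'\supseteq S$ containing $p-1$ adds the same amount to $c_{p-1}$ and to $c$. Otherwise $S'$ starts at $p$, and one of its items meets the preceding cluster in every round. A cycle of length $d$ then adds $d/|S'|$ to $\sum_{j<p}c_j$, and at most $(d-d/|S'|)/(|S'|-1)=d/|S'|$ to $c$.

Put $\Sigma=\sum_{j\in J_S}u_j$, and consider the bracket in (2) for $(i,i')=(p,q)$. Among the $k$ counted records of $p$, take the $(s-1)c$ records inside $S$ and, if $p$ is even, $c$ more. These are at most $sc$ records, and they contribute at least $c\Sigma$ to the bracket. Each remaining record has a partner $j<p$ and contributes $u_j\ge\Sigma/s$. So the bracket is at least $k\Sigma/s$, which gives $F_p-F_q\ge sk\gamma_S$.

If a test leaves $S$ whole, then $X_p-X_q\le2(s-1)\sqrt{kL}$, and hence $F_p-F_q\le2s\sqrt{kL}$. Thus $k\gamma_S\le2\sqrt{kL}$. $\square$

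## B Lazy testing rule

The eager rule was used only for the second inequality in (4). Under the lazy rule, that inequality loses only a constant factor, except for an untested cluster cut from a much larger one. We bound the charge of such clusters directly.

Let $S$ be active, with count $k$ at the start of a round, and suppose first that $k\ge16L$. Let $S'=\{p',\dots,q'\}$ be $S$ itself if $S$ has been tested, and otherwise the cluster from which $S$ was cut. (The initial cluster has been tested once $k\ge16L$.) At the last test of $S'$, let $k'$ be the count of $S'$ and $\kappa$ the count of $S$. No grid value lies in $(\kappa,k]$, and $k_{n+1}\le4k_n$, so $\kappa\le k\le4\kappa$.

That test made no cut inside $S$. By (2), including the partners $q+1,\dots,q'$ can only increase $F_p-F_q$. The last step of the proof of Lemma A.3 therefore gives $\kappa\gamma_S\le2\sqrt{k'L}$. Moreover, $\kappa\ge(q-p)c$, so $k'=\kappa+(q'-q)c\le\rho\kappa$, where $\rho=(q'-p)/(q-p)$. Hence

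$$k\gamma_S\le8\sqrt{k'L}\qquad\text{and}\qquad k\gamma_S^2\le64\rho L . \tag{6}$$

If $k<16L$, set $\rho=1$, and the second inequality still holds. In both cases $\rho\le2h_S/s$, so Lemma A.2 yields

$$k\le c_{\mathfrak u}\frac{L}{s\,h_S\Delta^2}\qquad\text{whenever }s\ge8 . \tag{7}$$

**Regular rounds with $\rho\le8$.** By (6), these satisfy (4) with a larger constant. The summation of Section A.2, restricted to these rounds, bounds their charges by $c_{\mathfrak u}NL/\Delta$.

**Regular rounds with $\rho>8$.** Here $|S'|>8(s-1)\ge4s\ge8$. So $S$ is the first cluster of its lineage $(K,r)$, and each of the at most $2N$ lineages has at most one such cluster. Let $k$ be its count in the last of these rounds. By the first inequality in (4), there are at most $4k\le16k'$ of them.

If $k'\le2P$, we bound the regret of each of these rounds by $N$. Over all lineages this costs at most $64N^2P$.

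If $k'>2P$, the count of $S'$ at the start of its last round was at least $k'-P>k'/2$. We have $h_{S'}\ge rK$ and $|S'|\ge K$, so (7) applied to $S'$ gives $k'\le c_{\mathfrak u}L/(rK^2\Delta^2)$. By (6), the charge is at most

$$4k\cdot8K^2\gamma_S\le256K^2\sqrt{k'L}\le c_{\mathfrak u}\frac{KL}{\sqrt r\,\Delta}.$$

Finally, $\sum_{rK\le2N}K/\sqrt r\le4N\sum_{r\ge1}r^{-3/2}\le11N$. Adding the terms $2N^2P$ and $8N^3$ from Appendix A completes the proof of Theorem 3.1. $\square$
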